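# Linear Algebra in Input-Sparsity Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A sketch $S^TA$ solves rank and regression problems for an $n\times d$ matrix in about $d^2$ words, and Clarkson and Woodruff showed that quadratic space is necessary. We show that when whole rows are inserted and deleted, the space is governed by $dL$, where $L$ is the number of bits needed to write down one row. Rows with $s$ nonzero entries of logarithmic length have $L=O(s\log(nd))$. The following bounds are in bits, for one pass and constant failure probability.

1. (Rank and Linear Systems) Over every finite field, and over the rationals, a basis of the rows can be recovered from a linear sketch of size $O(dL\log^2(nd))$. This extends the spanning forest sketch of Ahn, Guha and McGregor from graphs to all matroids represented over these fields, with the same space, which is optimal for graphs. No subquadratic bound seems to have been known even for equations over $\mathbb F_2$ with three variables each.

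2. (Hamming Regression) Over $\mathbb F_q$, size $O(dL\epsilon^{-2}\log(ndq)\log n)$ suffices to recover a code sparsifier. This gives an assignment that violates at most $1+\epsilon$ times the least possible number of equations.

3. (Least Squares) Size $\tilde O(dL/\epsilon)$ suffices for regression, and $\tilde O(dL/\epsilon^2)$ for spectral sparsification, with no dependence on the condition number.

4. (Entrywise Updates) If entries are updated separately, rank and regression need $\Omega(d^2)$ space even for $s=2$. The rank can still be approximated within $1-\epsilon$ in space $O(dL/\epsilon)$, which is nearly optimal for constant $s$.

Decoding over finite fields takes exponential time. The algorithms in item 3 run in polynomial time for constant $s$.

## 1 Introduction

Clarkson and Woodruff [CW09] determined, up to small factors, the space needed for the basic problems of linear algebra in a data stream. Deciding whether a matrix has rank at least $k$ takes about $k^2$ words, and regression with $d$ variables takes about $d^2/\epsilon$. Their algorithms keep a sketch $S^TA$, where $S$ is random and has at least as many columns as the rank of interest.

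Large matrices are usually sparse, and later work made the running *time* of sketching proportional to the number of nonzero entries [CW13]. The *space* stayed quadratic, since $S^TA$ is dense even when $A$ is not. If rows are only inserted, sparsity is easy to use: to solve a linear system, keep each equation that is independent of the earlier ones. Deletions defeat this method, because a discarded equation may be needed later.

For one family of sparse matrices, deletions are known to cost little. Ahn, Guha and McGregor [AGM12a] recover a spanning forest of a $d$-vertex graph from a sketch of $O(d\log^3d)$ bits. A spanning forest is a row basis of the incidence matrix, so this solves systems over $\mathbb F_2$ with two variables per equation. The method depends on the fact that contracting edges of a graph leaves a graph. With three variables per equation, elimination produces dense equations, and the method does not apply.

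This paper shows that the same space bound holds for all linear systems whose equations have short descriptions. The sketch still has the form $S^TA$, applied to random subsets of the rows. The number of columns of $S$ is now determined by the length of a row's description, and can be far below the rank.

### 1.1 Results and Related Work

A *dictionary* assigns a vector $a_i\in\mathbb F^d$ to each *name* $i\in[M]$, where $M\le2^L$. It is known to the algorithm and is otherwise arbitrary. A stream of *row updates* inserts and deletes names. At the end, the net count of each name is $0$ or $1$. The names with count $1$ form a set $T$ with $|T|\le n$, and $A$ is the matrix with rows $a_i$, $i\in T$.

For a sparse matrix, a name consists of a row index and a list of the nonzero entries, so repeated rows are allowed.

**Problem 1.1.** Row Basis. *Output a subset of $T$ whose rows form a basis of the row space of $A$.*

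Theorem 2.2 solves this problem in $O(dL\log(d\log n)\log n)$ bits. Applied to the rows of $[A\ \ b]$, it gives all solutions of $Ax=b$. It also decides whether $\operatorname{rank}A\ge k$, with $k$ in place of $d$ in the bound. For rows with $s$ nonzero entries this is $\tilde O(ks)$, compared with $\tilde O(k^2)$ in [CW09]. Theorem 2.7 shows that $\Omega(ks)$ is needed.

For graphs, $L$ and $\log n$ are $O(\log d)$, and our bound is $O(d\log^3d)$. Nelson and Yu [NY19] proved that a spanning forest requires $\Omega(d\log^3d)$ bits. Thus, among dictionaries of polynomial size, graphs are a hardest case up to a constant factor. Other dictionaries of polynomial size include XOR constraints of constant arity, and boundaries of simplices of constant dimension. Sketches were known for hypergraph connectivity and cuts [GMT15, KPS24b], but those concern the supports of the rows and not their linear dependences.

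The underlying result, Theorem 2.1, also gives certificates with redundancy $r$. For graphs these are $r$-edge-connectivity certificates, obtained in $O(d\log^2d\,(r+\log d))$ bits. Sawettamalya and Yu [SY25] obtained $O(d\log^2d\cdot\max\{r,\log d\log r\})$. They asked whether the known lower bound $\Omega(d\log^2d\cdot\max\{r,\log d\})$, for $r\le d^{1-\Omega(1)}$, can be matched. Theorem 2.1 matches it in sketch size. We do not optimize the dependence on the failure probability, which is studied for spanning forests in [CCMW26].

**Problem 1.2.** Code Sparsification. *Over $\mathbb F_q$, output a few names $i\in T$ with weights $w_i>0$ so that, for every $x\in\mathbb F_q^d$,*
$$\sum_i w_i\mathbf 1[a_i^Tx\ne0]=(1\pm\epsilon)\|Ax\|_0 .$$

Khanna, Putterman and Sudan [KPS24a] introduced these sparsifiers and proved that they exist; see also Quanrud [Qua24]. Theorem 3.1 obtains one from a linear sketch, for any dictionary. This was known for graph cuts [AGM12b] and hypergraph cuts [KPS24b], both of which are special cases. For graph cuts our bound is $O(\epsilon^{-2}d\log^3d)$, which is optimal for constant $\epsilon$ by [NY19].

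**Problem 1.3.** Linear Regression. *Given row updates to an integer matrix $[A\ \ b]$, output $x$ with $\|Ax-b\|\le(1+\epsilon)\min_{x'}\|Ax'-b\|$.*

The closest earlier result is that of Kapralov, Lee, Musco, Musco and Sidford [KLM+14], who extend their spectral sparsifier for graphs to real dictionaries. Their space is $d/\epsilon^2$ times a polynomial in $L$ and in the logarithm of the condition number. For sparse integer matrices that logarithm can be $\Omega(d)$, as the rows $e_u-2e_{u+1}$ ($u<d$) and $e_d$ show. The bound is then at least quadratic.

Theorem 4.1 removes the condition number and is linear in $L$. Corollary 4.3 applies it to regression, to spectral sparsification, and to choosing rows that span a good rank-$k$ approximation.

**Problem 1.4.** Rank Approximation. *Output $\tilde\rho$ with $(1-\epsilon)\operatorname{rank}A\le\tilde\rho\le\operatorname{rank}A$.*

The turnstile model of [CW09] updates single entries. Theorem 5.2 shows that sparsity does not help with exact rank or regression in that model, so the results above need row updates. Theorem 5.1 shows that sparsity does help with Problem 1.4, and Theorem 5.3 nearly matches its bound.

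| Problem | Space | Model | Result |
|---|---|---|---|
| Row basis | $O(dL\log(d\log n)\log n)$ | rows | 2.2 |
| Rank at least $k$ | $O(kL\log(k\log n)\log n)$ | rows | 2.2 |
| | $\Omega(ks)$ | rows | 2.7 |
| Code sparsifier | $O(dL\epsilon^{-2}\log(dq\log n)\log n)$ | rows | 3.1 |
| Regression | $\tilde O(dL\epsilon^{-1})$ | rows | 4.3 |
| Spectral sparsifier | $\tilde O(dL\epsilon^{-2})$ | rows | 4.3 |
| Rank-$k$ row selection | $\tilde O(kL\epsilon^{-2})$ | rows | 4.3 |
| Exact rank, regression | $\Omega(d^2)$ for $s=2$ | entries | 5.2 |
| Rank approximation | $O(dL\epsilon^{-1})$ | entries | 5.1 |
| | $\Omega(d\epsilon^{-1}/\log d)$ for $s=3$ | entries | 5.3 |

Figure 1: One-pass space bounds in bits, for constant failure probability.

The decoders of Sections 2, 3 and 5 use exhaustive search. We do not know whether their space bounds can be attained in polynomial time over finite fields.

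### 1.2 Techniques for the Upper Bounds

After the stream ends, the sketch $S^TA$ can be reduced modulo any subspace $W$. All rows lying in $W$ then disappear, whether or not we know them. Suppose that the remaining rows are *thin*, meaning that any $j$ of them span at least $j/\kappa$ dimensions modulo $W$. We show that they are then determined by a sketch with $O(\kappa L)$ bits per column.

We decode samples of the rows at rates that double from about $1/n$ to $1$. Each decoded sample is used to enlarge $W$ so that the next sample will be thin. The main difficulty is to choose this enlargement.

The span of the sample is a bad choice. Among generic vectors, a sample of $d-1$ spans a hyperplane, modulo which all the others are parallel. A better idea is to maximize the number of sampled rows in $W$ minus a multiple of $\dim W$. This makes the *sample* thin. But $W$ has then been fitted to the sample from among exponentially many candidates, and it is not clear that the sample still represents the other rows.

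We instead draw $W$ at random, with probability exponential in that score. This is the exponential mechanism of McSherry and Talwar [MT07], and its use to prevent overfitting follows Dwork et al. [DFH+15]. Even after conditioning on $W$, each row outside $W$ keeps a third of its original chance of having been sampled. A counting argument in the style of Karger and Stein [KS96] shows that the random $W$ still leaves the sample thin. These two facts let us use a single sketch per sampling rate, which is what gives the optimal logarithmic factors.

Over the reals, we follow the chain of decreasing regularizers of [LMP13, KLM+14]. In [KLM+14] each step of the chain uses a fresh sketch. We average each row's weight over eight consecutive sampling rates. The resulting estimate tolerates arbitrary bounded errors in the leverage scores, even errors that depend on the sample. One sketch can therefore serve the whole chain.

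### 1.3 Notation and Terminology

Logarithms are to base 2, $n,d\ge4$, and $0<\epsilon,\delta\le1/2$. The notation $\tilde O$ hides powers of $\log(nd)$, and $C$ denotes a sufficiently large constant. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_0$ for the number of nonzero entries, and $A_H$ for the matrix of rows named in $H$. A *$p$-sample* of a set contains each element independently with probability $p$.

For a set of names $E$ and a subspace $U$, let $E\cap U:=\{i\in E:a_i\in U\}$, and let $E\setminus U$ be the rest of $E$. A *flat* of $E$ is a subspace spanned by rows of $E$. The zero subspace is a flat.

**Definition 1.5.** The set $E$ is *$\kappa$-thin modulo $W$* if every subspace $X\supseteq W$ satisfies
$$|(E\cap X)\setminus W|\le\kappa(\dim X-\dim W).$$
A subspace $U\supseteq W$ is *$\lambda$-strong in $E$ over $W$* if every subspace $X$ with $W\subseteq X\subseteq U$ satisfies
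$$|(E\cap U)\setminus X|\ge\lambda(\dim U-\dim X).$$
We omit "over $W$" when $W=0$. For a weighted set, total weight replaces cardinality.

### 1.4 Bit Complexity

By padding names we assume $L\ge\log(nd)$. We also assume that $\log q=O(L)$ for a finite field $\mathbb F_q$. Over $\mathbb Q$ or $\mathbb R$, entries are integers of $O(\log(nd))$ bits.

Space means the size of the sketch. Random bits are free and may be reread, and our lower bounds allow this too. The sketches are linear, so correctness depends only on the final matrix, for which there are at most $(M+1)^n$ possibilities. By Newman's argument [New91], a nonuniform algorithm can therefore do without free random bits. It stores $O(\log(nL/\delta))$ additional bits, and its failure probability grows by $\delta$.

### 1.5 Communication Complexity

In the Indexing problem, Alice holds $N$ bits and sends one message to Bob, who must report the bit at a position that only he knows. Success with probability $2/3$ requires $\Omega(N)$ bits, even with shared randomness [KNR99]. A one-pass algorithm yields such a protocol when Alice processes the first part of a stream and sends the memory contents to Bob.

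## 2 Rank and Linear Systems

### 2.1 Upper Bounds

**Theorem 2.1.** *Fix a dictionary over $\mathbb F_q$ and an integer $r\ge1$, and put $\Lambda:=\log(d\delta^{-1}\log n)$. There is a linear sketch of $O(dL(r+\Lambda)\log n)$ bits from which, with probability at least $1-\delta$, one can find a set $H\subseteq T$ of size $O((r+\Lambda)\operatorname{rank}A)$ such that*
$$\|A_Hx\|_0\ge\min\{r,\|Ax\|_0\}\qquad\text{for all }x\in\mathbb F_q^d .$$

The sketch has $d$ columns of equal size, and each column depends only on the rows that are nonzero in that column. So it can also be computed by $d$ separate parties, each seeing only the equations that contain one variable.

**Theorem 2.2.** *Over $\mathbb F_q$ or $\mathbb Q$, with constant failure probability, Row Basis can be solved in $O(dL\log(d\log n)\log n)$ bits. Whether $\operatorname{rank}A\ge k$ can be decided in $O(kL\log(k\log n)\log n)$ bits.*

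*Proof.* Use Theorem 2.1 with $r=1$. Then $A_H$ and $A$ have the same kernel, so $H$ contains a basis.

Over $\mathbb Q$, fix a nonzero minor of $A$ of order $\operatorname{rank}A$. It has $O(d\log(nd))$ prime factors. Work modulo a prime chosen at random from the first $Cd\log(nd)$ primes. If the prime does not divide that minor, a basis modulo the prime is a basis over $\mathbb Q$.

For the decision problem, replace each $a_i$ by $\Pi^Ta_i$, where $\Pi$ is a uniformly random $d\times(k+C)$ matrix over $\mathbb F_q$. A fixed set of $\min\{k,\operatorname{rank}A\}$ independent rows remains independent, except with probability at most $q^{-C}$. ∎

The proof of Theorem 2.1 uses four lemmas. Let $S$ be a uniformly random $M\times m$ matrix over $\mathbb F_q$, with rows $g_i^T$. For a set of names $R$, put
$$Y(R):=\sum_{i\in R}g_ia_i^T\in\mathbb F_q^{m\times d}.$$

**Lemma 2.3.** *Fix $R$ and $W$ such that $R$ is $\kappa$-thin modulo $W$, and suppose $m\log q\ge\kappa(2L+2)+\log(1/\delta)$. With probability at least $1-\delta$, the set $R\setminus W$ is the unique smallest $Z\subseteq[M]$ for which all rows of $Y(R)-Y(Z)$ lie in $W$.*

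*Proof.* The set $R_0:=R\setminus W$ has the stated property. Consider any $Z\ne R_0$ with $|Z|\le|R_0|$. Put $J:=R_0\setminus Z$ and $j:=|J|$. Then $j\ge1$ and $|Z\setminus R_0|\le j$, so there are at most $M^j(M+1)^j\le2^{j(2L+1)}$ such sets for each $j$.

Modulo $W$, we have $Y(R)-Y(Z)=Y(J)-Y(Z\setminus R_0)$. By thinness, $J$ spans a subspace of $\mathbb F_q^d/W$ of dimension $\rho\ge\max\{1,j/\kappa\}$. The $m$ rows of $Y(J)$ are independent and uniform in that subspace, and they are independent of $Y(Z\setminus R_0)$. So $Z$ has the property with probability at most
$$q^{-m\rho}\le\delta\,2^{-j(2L+2)}.$$
The sum over all $Z$ is at most $\delta\sum_{j\ge1}2^{-j}=\delta$. ∎

The next two lemmas are versions of standard sampling and counting facts [KS96, Kar98]. They are proved in Appendix A.

**Lemma 2.4.** *Let $\mu\ge\log d$, and let $E$ be $(\mu/p)$-thin modulo $W$. A $p$-sample of $E$ is $7\mu$-thin modulo $W$, except with probability at most $2^{-\mu}$.*

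**Lemma 2.5.** *Let $U$ have dimension at most $d$ and be $\lambda$-strong in a possibly weighted set $E$. Let $\alpha\ge1$ be an integer.*

1. *There are at most $(d(|E|+1))^\alpha$ flats $X\subseteq U$ of $E$ for which $(E\cap U)\setminus X$ has weight at most $\alpha\lambda$.*
2. *There are at most $(dq)^\alpha$ linear functionals on $U$ that are nonzero on weight at most $\alpha\lambda$ of $E\cap U$.*

We come to the main lemma. Given a parameter $c$ and a set of names $R$, define
$$\omega_R(U):=2^{|R\cap U|-2c\dim U},\qquad\mathcal Z(R):=\sum_{U\text{ a flat of }R}\omega_R(U).$$
A *random flat of $R$* is a flat $U$ drawn with probability $\omega_R(U)/\mathcal Z(R)$.

**Lemma 2.6.** *Let $E$ be a set of names of nonzero vectors in a space of dimension at most $d$. Let $R$ be a $p$-sample of $E$, and let $U$ be a random flat of $R$. Suppose $c\ge5$ and $d(N+1)\le2^{c/5}$. Except with probability at most $5\cdot2^{-4c/5}$, either $|R|>N$ or both of the following hold:*

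1. *$U$ is $c$-strong in $R$;*
2. *$E$ is $(24c/p)$-thin modulo $U$.*

*Proof.* We bound three events whose union contains the failure event. For the first two, fix $R$ with $|R|\le N$.

*(a) The flat $U$ is not $c$-strong in $R$.* Then some subspace $X\subset U$, of codimension $j\ge1$, omits fewer than $cj$ names of $R\cap U$. Replacing $X$ by the span of $R\cap X$ leaves the omitted set unchanged and can only increase $j$. So we may take $X$ to be a flat, and
$$\omega_R(U)\le2^{-cj}\omega_R(X).$$
Each flat $X$ lies in at most $N^j$ flats of dimension $\dim X+j$. Summing over $X$ and dividing by $\mathcal Z(R)$, the probability of (a) is at most
$$\sum_{j\ge1}(N2^{-c})^j\le2\cdot2^{-4c/5}.$$

*(b) The flat $U$ is $c$-strong in $R$, but $R$ is not $4c$-thin modulo $U$.* Choose a subspace $U'\supset U$, minimal under inclusion, for which
$$t:=|(R\cap U')\setminus U|>4cj,\qquad j:=\dim U'-\dim U .$$
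By minimality, $U'$ is spanned by $U$ and $R\cap U'$, so it is a flat.

We claim that $U'$ is $c$-strong in $R$. Let $X\subseteq U'$. Since $U$ is $c$-strong,
$$|(R\cap U)\setminus X|\ge c(\dim U-\dim(U\cap X)).$$
By minimality of $U'$,
$$|(R\cap U')\setminus(U+X)|\ge4c(\dim U'-\dim(U+X)).$$
These two sets of names are disjoint and lie outside $X$. The two dimension differences add up to $\dim U'-\dim X$, which proves the claim.

Put $\alpha:=\lceil t/c\rceil\ge5$. Then $t>(\alpha-1)c\ge4\alpha c/5$, and
$$\omega_R(U)=2^{-t+2cj}\omega_R(U')\le2^{-t/2}\omega_R(U')\le2^{-2\alpha c/5}\omega_R(U').$$
By Lemma 2.5, a given $U'$ and $\alpha$ arise from at most $(d(N+1))^\alpha\le2^{\alpha c/5}$ flats $U$. Summing over $U'$ and dividing by $\mathcal Z(R)$, the probability of (b) is at most
$$\sum_{\alpha\ge5}2^{-\alpha c/5}\le2\cdot2^{-c}.$$

*(c) The sample $R$ is $4c$-thin modulo $U$, but $E$ is not $(24c/p)$-thin modulo $U$.* Now $R$ is random, and its size is unrestricted. The event is empty if $p=1$, so assume $p<1$.

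We first show that, for any set $R_0$ and any name $e\notin R_0$,
$$\mathcal Z(R_0\cup\{e\})\le3\mathcal Z(R_0).\tag{1}$$
Adding $e$ at most doubles the weight of each flat of $R_0$. Any new flat $X$ equals $X_0+\langle a_e\rangle$, where $X_0$ is the span of $R_0\cap X$ and has codimension one in $X$. The map $X\mapsto X_0$ is injective, and the weight of $X$ is $2^{1-2c}\omega_{R_0}(X_0)$. This proves (1).

The joint distribution of $R$ and $U$ is
$$\mathbf P\{R=R_0,\ U=U_0\}=\mathbf P\{R=R_0\}\,\frac{\mathbf 1[R_0\cap U_0\text{ spans }U_0]\;\omega_{R_0}(U_0)}{\mathcal Z(R_0)} .$$
The numerator of the fraction depends on $R_0$ only through $R_0\cap U_0$. Let $e\in E\setminus U_0$. Condition on $U=U_0$ and on the membership in $R$ of every other name. By (1), the odds that $e\in R$ are at least $p/(3(1-p))$, so its probability is at least $p/3$. Consequently, given $U=U_0$, the set $R\setminus U_0$ stochastically dominates a $(p/3)$-sample of $E\setminus U_0$.

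Suppose $E$ is not $(24c/p)$-thin modulo $U_0$. Fix one subspace $X\supset U_0$ that witnesses this, chosen as a function of $E$ and $U_0$ alone. Put $j:=\dim X-\dim U_0\ge1$. Given $U=U_0$, the count $|(R\cap X)\setminus U_0|$ dominates a binomial variable of mean greater than $8cj$. Event (c) requires this count to be at most $4cj$. By the Chernoff bound, that has probability at most $e^{-c}$.

Adding the three bounds proves the lemma. ∎

*Proof of Theorem 2.1.* Put
$$c:=r+\lceil C\Lambda\rceil,\quad\kappa:=336c,\quad\ell:=\lceil\log n\rceil,\quad m:=\left\lceil\frac{\kappa(2L+2)+c}{\log q}\right\rceil .$$
For each level $j=0,\dots,\ell$, mark every name independently with probability $2^{-j}$. Let $R_j$ be the set of marked names in $T$, so that $R_0=T$. Maintain $Y(R_j)$, with an independent matrix $S$ at each level. This is a linear sketch of $O(dLc\log n)$ bits.

To decode, set $W_{\ell+1}:=0$, and do the following for $j=\ell,\ell-1,\dots,0$.

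1. Recover $R_j\setminus W_{j+1}$ as in Lemma 2.3.
2. If $j\ge1$, draw a random flat of this set in the quotient $\mathbb F_q^d/W_{j+1}$, and let $W_j$ be its preimage. If $j=0$, let $W_0$ be the span of $W_1$ and the recovered rows.
3. Put $H_j:=(R_j\cap W_j)\setminus W_{j+1}$.

Output $H:=\bigcup_jH_j$.

We claim that, with probability at least $1-\delta$, all recoveries are correct and
$$T\text{ is }24c2^j\text{-thin modulo }W_j\qquad(1\le j\le\ell+1),\tag{2}$$
$$W_j\text{ is }c\text{-strong in }R_j\text{ over }W_{j+1}\qquad(1\le j\le\ell).\tag{3}$$

Statement (2) holds for $j=\ell+1$ because $|T|\le2^\ell$. Now condition on the levels above $j$, and assume (2) for $j+1$. The randomness of level $j$ is independent of $W_{j+1}$. Lemma 2.4, with $\mu=48c$ and $p=2^{-j}$, shows that $R_j$ is $\kappa$-thin modulo $W_{j+1}$, except with probability $2^{-48c}$. In that case $|R_j\setminus W_{j+1}|\le N:=\kappa d$, and Lemma 2.3 recovers this set, except with probability $2^{-c}$.

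Our choice of $c$ gives $d(N+1)\le2^{c/5}$. For $j\ge1$, apply Lemma 2.6 to $T\setminus W_{j+1}$ in the quotient space. It gives (2) and (3) for $j$. The total failure probability is at most $7(\ell+1)2^{-4c/5}\le\delta$, which proves the claim.

Each $W_j$ is spanned by rows of $T$, and $H_0=T\setminus W_1$. So $W_0$ is the row space of $A$. Thinness gives $|H_j|\le\kappa(\dim W_j-\dim W_{j+1})$, and hence $|H|\le\kappa\operatorname{rank}A$.

Finally, regard $x$ as a linear functional. If it vanishes on $W_1$, every row on which it is nonzero belongs to $H_0$, so $\|A_Hx\|_0=\|Ax\|_0$. Otherwise, let $j\ge1$ be the largest index for which $x$ does not vanish on $W_j$. Then $W_j\cap\ker x$ is a hyperplane of $W_j$ containing $W_{j+1}$. By (3), $x$ is nonzero on at least $c\ge r$ rows of $H_j$. ∎

### 2.2 Lower Bounds for Rank

Take the dictionary of vectors $e_u+e_v$ over $\mathbb F_2$. A row basis is a spanning forest, so the $\Omega(d\log^3d)$ bound of [NY19] shows that Theorem 2.2 is tight for this dictionary. The dependence on the number of nonzero entries is also necessary.

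**Theorem 2.7.** *Let $1\le s\le k/2$. Over any field, deciding with probability $2/3$ whether $\operatorname{rank}A\ge k$ takes $\Omega(ks)$ bits in one pass, even if rows are only inserted and have at most $s+1$ nonzero entries.*

*Proof.* Alice holds $z\in\{0,1\}^{(k-s)\times s}$. She inserts the rows $e_u+\sum_vz_{uv}e_{k-s+v}$ for $u\in[k-s]$. Bob holds $(u^*,v^*)$. He inserts $e_{u^*}$ and the rows $e_{k-s+v}$ for $v\ne v^*$. The resulting $k\times k$ matrix has determinant $\pm z_{u^*v^*}$, so the players solve Indexing on $(k-s)s$ bits. ∎

## 3 Hamming Regression

**Theorem 3.1.** *For any dictionary over $\mathbb F_q$, put $\Lambda':=\log(dq\delta^{-1}\log n)$. With probability at least $1-\delta$, Code Sparsification can be solved from a linear sketch of $O(dL\epsilon^{-2}\Lambda'\log n)$ bits. The sparsifier has $O(\epsilon^{-2}\Lambda'\operatorname{rank}A)$ rows.*

Applied to $[A\ \ b]$, the theorem lets us minimize $\|Ax-b\|_0$ within a factor $1+O(\epsilon)$. The last part of the proof is the layering argument of Benczúr and Karger [BK15], which was adapted to codes and matroids in [KPS24a, Qua24].

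*Proof.* Run the algorithm of Theorem 2.1 with $c:=\lceil C\epsilon^{-2}\Lambda'\rceil$. Keep a second, independent sketch, with samples $R'_j$. By (2) and Lemmas 2.4 and 2.3, we can also recover every $R'_j\setminus W_{j+1}$. Output the names in $(R'_j\cap W_j)\setminus W_{j+1}$ with weight $2^j$, for $0\le j\le\ell$. By thinness there are at most $\kappa\operatorname{rank}A$ of them.

Zero rows can be ignored. For any other row, let $j(i)$ be the largest $j$ with $a_i\in W_j$. Given the first sketch and its decoding, the set just described contains each $i$ independently with probability $2^{-j(i)}$. We must show that these probabilities are large enough.

*Comparison with a fixed chain.* We use the following observation. Suppose $U$ is $\lambda$-strong in $E$ over $W$, that $W\subseteq V$, and that $E$ is $\lambda'$-thin modulo $V$ with $\lambda'<\lambda$. Then $U\subseteq V$. Indeed, put
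$$\rho:=\dim U-\dim(U\cap V)=\dim(U+V)-\dim V.$$
The two hypotheses give $\lambda\rho\le|(E\cap U)\setminus V|\le\lambda'\rho$, so $\rho=0$.

Put $\mu:=c/8$. For $h\ge1$, fix a subspace $V_h$ that maximizes $|T\cap V|-\mu2^h\dim V$. Comparing $V_h$ with its subspaces shows that it is $\mu2^h$-strong in $T$. Comparing it with its superspaces shows that $T$ is $\mu2^h$-thin modulo $V_h$. The observation gives $V_{h+1}\subseteq V_h$. Also $V_h=0$ for $h>\ell$.

The spaces $V_h$ do not depend on the samples. So Lemma 2.4 shows that each $R_j$, $j\ge1$, is $7\mu$-thin modulo $V_j$, except with total probability $\ell2^{-\mu}$. Since $7\mu<c$, statement (3) and the observation give $W_j\subseteq V_j$, by downward induction on $j\ge1$.

Let $E_h:=(T\cap V_h)\setminus V_{h+1}$. We have shown that rows of $E_h$ are sampled with probability at least $2^{-h}$. Rows outside $V_1$ are kept with weight one and cause no error.

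*The error in one layer.* Fix $1\le h\le\ell$. For each $h'\ge h$, give the rows of $E_{h'}$ weight $2^{h-h'}$. Let $f_h(x)$ be the total weight of the rows on which $x$ is nonzero. Then
$$\sum_hf_h(x)\le2\|Ax\|_0.\tag{4}$$

The space $V_h$ is $\mu2^h$-strong in this weighted set. To see this, let $X\subseteq V_h$, and let $\rho_{h'}$ be the codimension of $(X\cap V_{h'})+V_{h'+1}$ in $V_{h'}$. At least $\mu2^{h'}\rho_{h'}$ rows of $T\cap V_{h'}$ lie outside that subspace. They belong to $E_{h'}\setminus X$ and have total weight at least $\mu2^h\rho_{h'}$. The sum $\sum_{h'\ge h}\rho_{h'}$ telescopes to $\dim V_h-\dim X$, as required.

The sampled contribution of $E_h$ to $\|Ax\|_0$ is a sum of independent variables in $[0,2^h]$. Its mean is the true contribution, which is at most $f_h(x)$. By the Chernoff bound, its error exceeds $\epsilon f_h(x)/2$ with probability at most
$$2\exp\left(-\frac{\epsilon^2f_h(x)}{12\cdot2^h}\right).$$
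This event depends on $x$ only through its restriction to $V_h$. A zero restriction has no error. Every other restriction satisfies $(\alpha-1)\mu2^h\le f_h(x)<\alpha\mu2^h$ for some integer $\alpha\ge2$. By Lemma 2.5, the probability of failure for some $x$ is at most
$$\sum_{\alpha\ge2}2(dq)^\alpha e^{-\epsilon^2(\alpha-1)\mu/12}\le\frac{\delta}{2\ell}.$$

Sum over $h$ and apply (4). For large $C$, the earlier failure events have total probability at most $\delta/2$. ∎

## 4 Least-Squares Regression

In this section the dictionary has integer entries. Put $G:=A^TA$, and let $\tau_i:=a_i^TG^-a_i$ be the leverage score of row $i$, where $G^-$ is the pseudo-inverse. The scores sum to at most $d$. Zero rows are ignored.

We use the following consequence of the matrix Bernstein inequality [Tro12]. Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\sum_i\mathbf EX_i\preceq P$. Suppose each $X_i$ is either deterministic or satisfies $X_i\preceq\beta P$. Then for $0<\eta\le1$,
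$$\mathbf P\Big\{-\eta P\preceq\sum_i(X_i-\mathbf EX_i)\preceq\eta P\Big\}\ge1-2d\,e^{-\eta^2/(3\beta)}.\tag{5}$$

### 4.1 Sampling Rows

**Theorem 4.1.** *Let $0<\theta\le1/(C\log(nd))$. There is a linear sketch of $O(dL\theta^{-1}\log^2(nd))$ bits with the following property. Its randomness and $T$ determine numbers $p_i$ and a set $R\subseteq T$ which, given the $p_i$, contains each $i\in T$ independently with probability $p_i$. Except with probability $1/(nd)$,*
$$\min\{1,\tau_i/(8\theta)\}\le p_i\le8\tau_i/\theta\qquad\text{for all }i\in T,$$
*and the decoder outputs $R$ together with $p_i$ for $i\in R$. Decoding takes time polynomial in $2^L$ and $1/\theta$.*

*Proof.* Give each name an independent height $h_i\ge0$ with $\mathbf P\{h_i\ge j\}=2^{-j}$, and an independent uniform sign vector $g_i\in\{\pm1\}^m$, where $m:=\lceil CL/\theta\rceil$. Put $T_j:=\{i\in T:h_i\ge j\}$. Maintain
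$$Y_j:=\sum_{i\in T_j}g_ia_i^T\qquad\text{for }0\le j\le\ell:=\lceil C\log(nd)\rceil.$$
Keep a second, independent copy of this structure for the final step. Counters of $O(\log(nd))$ bits suffice, so the space is as stated. Below, "with high probability" means with failure probability at most a sufficiently large inverse power of $nd$. With high probability, $T_{\ell+1}$ is empty.

*The chain.* Let $\Gamma=(nd)^{O(1)}$ be an integer upper bound on the eigenvalues of $G$, with $\Gamma\ge2$. As in [CW09, Lemma 4.1], the product of the nonzero eigenvalues is a positive integer. So each of them is at least $\Gamma^{1-d}$. Put
$$\lambda_t:=\Gamma2^{-t},\qquad G_t:=G+\lambda_tI\qquad\text{for }0\le t\le t^*:=\lceil d\log\Gamma\rceil .$$
Then $G_{t+1}\preceq G_t\preceq2G_{t+1}$. On the range of $G$, we also have $G\preceq G_{t^*}\preceq2G$.

For a positive definite matrix $K$, define
$$\nu_K(i):=\left\lfloor\log\frac{\theta}{a_i^TK^{-1}a_i}\right\rfloor ,$$
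and write $\nu_t$ for $\nu_{G_t}$. Let $u_i(j):=2^j\mathbf 1[h_i\ge j]$ for $j\ge0$, and $u_i(j):=1$ for $j<0$. In both cases $\mathbf Eu_i(j)=1$.

The numbers $\nu_t(i)$ are not random. Apply (5) with $P=G_t$ and $\beta=4\theta$. With high probability, the following hold for all $t\le t^*$, all integers $-2\le o\le9$, and all $1\le j\le\ell$:
$$-\tfrac14G_t\preceq Q_{t,o}-G\preceq\tfrac14G_t,\qquad\text{where }Q_{t,o}:=\sum_{i\in T}u_i(\nu_t(i)-o)\,a_ia_i^T,\tag{6}$$
$$\sum_{i\in T_j:\ \nu_t(i)\ge j}a_ia_i^T\preceq2^{1-j}G_t.\tag{7}$$
Fix heights with these properties.

Define $K_0:=\Gamma I$ and
$$K_{t+1}:=\lambda_tI+\frac18\sum_{i\in T}\sum_{o=0}^7u_i(\nu_{K_t}(i)-o)\,a_ia_i^T.\tag{8}$$
We claim that, for every $t\le t^*$,
$$\tfrac14G_t\preceq K_t\preceq4G_t.\tag{9}$$
This holds for $t=0$. If it holds for $t$, then $|\nu_{K_t}(i)-\nu_t(i)|\le2$ for every $i$. The eight levels used for row $i$ in (8) therefore include $\nu_t(i)-o$ for $2\le o\le5$. They are all among the levels $\nu_t(i)-o$ with $-2\le o\le9$. Hence
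$$\frac18\sum_{o=2}^5Q_{t,o}\preceq K_{t+1}-\lambda_tI\preceq\frac18\sum_{o=-2}^9Q_{t,o}.$$
By (6), $\frac38G_t\preceq K_{t+1}\preceq\frac{15}8G_t$, which gives (9) for $t+1$.

The matrices $K_t$ depend on $T$ and the heights, but not on the signs. The next lemma shows that the decoder can compute them. Its test is the heavy-hitter test of [KLM+14].

**Lemma 4.2.** *Fix heights for which (7) holds and $T_{\ell+1}$ is empty. Fix $K$ with $\frac14G_t\preceq K\preceq4G_t$. With high probability over the signs, one can find from $K$ and the sketch all $i\in T$ with $h_i\ge\nu_K(i)-7$.*

*Proof.* Let $j(i):=\max\{0,\nu_K(i)-7\}$. In stage $j=0,\dots,\ell$, we test membership in $T$ for every name with $j(i)=j$ and $h_i\ge j$.

The members of $T_j$ with $j(i)<j$ have been found in earlier stages. Subtracting them from $Y_j$ leaves the sketch $Y'$ of the set $N_j:=\{i\in T_j:j(i)\ge j\}$. We have
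$$\sum_{i\in N_j}a_ia_i^T\preceq2^{1-j}G_t.$$
For $j=0$ this is immediate. For $j\ge1$ it follows from (7), since members of $N_j$ have $\nu_t(i)\ge\nu_K(i)-2\ge j$.

To test $i$, put $x:=K^{-1}a_i$ and $\sigma:=a_i^Tx$, and compute
$$\frac1mg_i^TY'x=\sigma\mathbf 1[i\in T]+\frac1m\sum_{i'\in N_j,\ i'\ne i}(g_i^Tg_{i'})(a_{i'}^Tx).$$
Since $\nu_K(i)\le j+7$, we have $2^{-j}<2^8\sigma/\theta$. Given $g_i$, the last term is a weighted sum of independent signs. Its squared weights total at most
$$\frac{2^{1-j}x^TG_tx}{m}\le\frac{2^{3-j}\sigma}{m}\le\frac{2^{11}\sigma^2}{\theta m}.$$
By Hoeffding's inequality, comparison with the threshold $\sigma/2$ errs with probability at most $2e^{-\theta m/2^{14}}$. A union bound over the $2^L$ names completes the proof of the lemma. ∎

The lemma finds every row that contributes to (8). By a union bound over $t$, the decoder obtains $K:=K_{t^*}$.

Now apply the lemma to the second copy of the sketch, with this $K$ and $t=t^*$. The heights $h'_i$ of that copy are independent of $K$, and satisfy the hypotheses with high probability. Put
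$$R:=\{i\in T:h'_i\ge\nu_K(i)\},\qquad p_i:=\min\{1,2^{-\nu_K(i)}\}.$$
Each $a_i$ with $i\in T$ lies in the range of $G$, so (9) gives $\tau_i/8\le a_i^TK^{-1}a_i\le4\tau_i$. The bounds on $p_i$ follow. We may take $\theta$ to be a power of two, and then all computations use rational numbers of polynomial length. ∎

### 4.2 Regression and Low-Rank Approximation

The consequences of leverage score sampling are standard [DMM08]. We include the short derivation.

**Corollary 4.3.** *Under row updates, each of the following can be obtained with probability at least $2/3$:*

1. *a solution to Linear Regression, in $O(dL(\epsilon^{-1}+\log(nd))\log^2(nd))$ bits;*
2. *a weighted subset of the rows with $(1-\epsilon)G\preceq\sum_iw_ia_ia_i^T\preceq(1+\epsilon)G$, in $O(dL\epsilon^{-2}\log^3(nd))$ bits;*
3. *a set of $\tilde O(k/\epsilon^2)$ rows of $A$, in $\tilde O(kL/\epsilon^2)$ bits, whose span contains the rows of a matrix $\tilde A$ of rank at most $k$ with $\|A-\tilde A\|\le(1+\epsilon)\|A-A_k\|$. Here $A_k$ is the best rank-$k$ approximation to $A$.*

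*Proof.* For part 2, take $\theta=\epsilon^2/(C\log(nd))$ and $w_i=1/p_i$. Apply (5) with $P=G$ and $\beta=8\theta$.

For the other parts, take $\theta=\min\{\epsilon,1/\log(nd)\}/C$. Let $D$ be the diagonal matrix with entries $\mathbf 1[i\in R]/p_i$, and with entry zero for each ignored row. Let $U$ have orthonormal columns lying in the column space of the matrix being sampled. The rows of $U$ then have squared norms at most $\tau_i$. By (5), $U^TDU\succeq I/2$ with high probability.

For any fixed matrix $B$, put $F:=B-UU^TB$. The weighted least-squares solution $\tilde X:=(U^TDU)^{-1}U^TDB$ satisfies
$$\tilde X-U^TB=(U^TDU)^{-1}U^TDF.$$
Since $U^TF=0$, independence gives
$$\mathbf E\|U^TDF\|^2\le\sum_{i:\,p_i<1}\frac{\tau_i\|F_{i:}\|^2}{p_i}\le8\theta\|F\|^2.$$
By Markov's inequality, with probability at least $9/10$,
$$\|U\tilde X-B\|^2=\|F\|^2+\|\tilde X-U^TB\|^2\le(1+O(\theta))\|F\|^2.$$

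For part 1, sample the rows of $[A\ \ b]$, let $U$ span the columns of $A$, and take $B=b$.

For part 3, sample the rows of $A\Pi$, where $\Pi$ is a sign matrix with $O(k/\epsilon)$ columns, or the identity if that is smaller. Theorem 4.2 of [CW09], applied to $A^T$, says the following: with probability $9/10$, the column space of $A\Pi$ contains the columns of a matrix of rank at most $k$ that is within $(1+\epsilon/3)\|A-A_k\|$ of $A$. Let $U$ span the columns of that matrix, and take $B=A$ and $\tilde A=U\tilde X$. The rows of $\tilde A$ are combinations of the rows of $A$ named in $R$, and the sampler returns those names. ∎

## 5 Entrywise Updates

We now use the turnstile model of [CW09], where an update adds a value to a single entry. We assume only that each row of the *final* matrix belongs to a dictionary of size $M\le2^L$, such as the set of all vectors with at most $s$ nonzero entries.

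### 5.1 Upper Bounds

The next proof is an Occam's razor argument [BEHW87].

**Theorem 5.1.** *Over $\mathbb F_q$ or $\mathbb Q$, Rank Approximation can be solved under entrywise updates in $O(dL/\epsilon)$ bits, with any constant failure probability $\delta$.*

*Proof.* As in Theorem 2.2, it is enough to treat $\mathbb F_q$. Maintain $S^TA$, where $S$ is a uniformly random $n\times m$ matrix and $m$ is the least integer with
$$m\log q\ge(L+1)/\epsilon+\log(1/\delta).$$
Output the least number $\tilde\rho$ of dictionary vectors whose span contains the rows of $S^TA$.

Let $V$ be the row space of $A$, and $\rho:=\dim V$. A row basis of $A$ shows that $\tilde\rho\le\rho$. The rows of $S^TA$ are independent uniform vectors of $V$. If $W$ is spanned by fewer than $(1-\epsilon)\rho$ dictionary vectors, then $V\cap W$ has codimension at least $\max\{1,\epsilon\rho\}$ in $V$. So $W$ contains all $m$ rows with probability at most $\delta2^{-(L+1)\rho}$. There are at most $(M+1)^\rho\le2^{(L+1)\rho}$ such spaces $W$. ∎

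### 5.2 Lower Bounds for Entrywise Updates

In both theorems, each entry is written at most once and the algorithm makes one pass and succeeds with probability $2/3$.

**Theorem 5.2.** *Computing the rank, over any field, takes $\Omega(d^2)$ bits under entrywise updates. This holds for $0/1$ matrices with $O(d^2)$ rows and at most two nonzero entries per row. The same bound holds for Linear Regression on such matrices, with any finite approximation factor.*

*Proof.* Let $d=2h$. Alice holds $z\in\{0,1\}^{h\times h}$. There is a row for each pair $(u,v)$, and she writes $z_{uv}$ in column $u$ of that row.

Bob holds $(u^*,v^*)$. For each $v\ne v^*$, he writes $1$ in column $h+v$ of row $(u^*,v)$. He also adds the unit rows $e_u$ for $u\in[h]\setminus\{u^*\}$. The rank is $2h-2+z_{u^*v^*}$, so the players solve Indexing on $h^2$ bits.

For regression, Bob also writes $1$ in column $h+v^*$ of row $(u^*,v^*)$, and adds the row $e_{u^*}$. The vector $b$ is $1$ on this last row and $0$ elsewhere. The system has a unique exact solution, which the algorithm must output. In it, $x_{h+v^*}=-z_{u^*v^*}$. ∎

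**Theorem 5.3.** *For $1/d\le\epsilon\le1/(C\log d)$, Rank Approximation over $\mathbb F_2$ takes $\Omega(d/(\epsilon\log d))$ bits under entrywise updates, even with at most three nonzero entries per row.*

The proof adapts the hidden matching and hypermatching arguments of [GKK+07, VY11], which were applied to rank in [BS15]. It uses the following consequence of hypercontractivity [KKL88]. If $Z\subseteq\mathbb F_2^N$ has density at least $2^{-\sigma}$, and $1\le w\le\sigma$ is an integer, then
$$\sum_{\|y\|_0=w}\Big(\mathbf E_{z\in Z}(-1)^{y^Tz}\Big)^2\le(4\sigma/w)^w.\tag{10}$$

*Proof.* Put
$$h:=\lfloor d/3\rfloor,\qquad k:=\lfloor\epsilon d\rfloor+1,\qquad t:=\lceil\log d\rceil+6,\qquad\gamma:=\lfloor h/(kt)\rfloor\ge8.$$
Alice holds a uniformly random $z\in\mathbb F_2^{h\times\gamma}$. She writes $z_{uv}$ in column $u$ of row $(u,v)$.

Bob chooses $k$ disjoint blocks of $t$ indices in $[h]$ at random. For each chosen index $u$, he picks a uniformly random position $v(u)\in[\gamma]$. Let $\pi\in\mathbb F_2^k$ list the parities $\sum_uz_{u,v(u)}$ of the blocks. Bob receives a vector $\beta$, which is either $\pi$ or its complement, and must decide which.

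We describe Bob's entries as homogeneous equations, with a variable $x_u$ for column $u\le h$.

- For each chosen $u$ and every $v$, he adds a new variable $y_{uv}$ to row $(u,v)$, which then says $y_{uv}=z_{uv}x_u$.
- Within block number $a$, he equates all the variables $x_u$. Call one of them $\xi_a$.
- For that block, he imposes $\sum_uy_{u,v(u)}=\beta_a\xi_a$. He splits this into equations with at most three variables, using at most $t$ new variables for partial sums.
- He sets all remaining variables to zero.

At most $h+kt\gamma+kt\le d$ columns are needed. Each block contributes one dimension to the kernel if $\beta_a=\pi_a$, and none otherwise. So the rank is $d-k$ in one case and $d$ in the other. Since $k>\epsilon d$, the algorithm distinguishes the cases.

Put $\sigma:=h\gamma/8$, so that $\sigma\ge kt$ and $\sigma=\Omega(d/(\epsilon\log d))$. Fix the shared randomness, and suppose Alice sends at most $\sigma-5$ bits. Except with probability $1/32$, the set $Z$ of inputs consistent with her message has density at least $2^{-\sigma}$.

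The positions in any $j$ given blocks form a uniformly random member of a family of $\binom h{jt}\gamma^{jt}\ge(h\gamma/(jt))^{jt}$ sets, each of size $jt$. Apply Parseval's identity and (10). Averaged over Bob's choices, the $\chi^2$-divergence of $\pi$ from uniform, for $z$ uniform in $Z$, is at most
$$\sum_{j=1}^k\binom kj\Big(\frac{4\sigma}{h\gamma}\Big)^{jt}\le\sum_{j\ge1}(k2^{-t})^j\le\frac1{63}.$$
In either case, Bob's view is therefore within total variation distance $\frac1{32}+\frac1{2\sqrt{63}}<\frac1{10}$ of a view in which $\beta$ is uniform and independent. The two cases are within distance $1/5$ of each other. Success with probability $2/3$ requires distance at least $1/3$, a contradiction. ∎

## A Proofs of the Sampling and Counting Bounds

### A.1 Proof of Lemma 2.4

Pass to the quotient by $W$ and discard the zero rows. Then $p|E|\le\mu d$.

Suppose the sample $R$ is not $7\mu$-thin. Replace a violating subspace by the span of the sampled rows in it. We obtain $j\ge1$ independent rows of $R$ whose span contains more than $7\mu j-j\ge6\mu j$ other rows of $R$.

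Fix $j$ independent rows of $E$. They are all sampled with probability $p^j$. Independently of this, the number of other sampled rows in their span is binomial with mean at most $\mu j$. By the Chernoff bound, it reaches $6\mu j$ with probability at most $2^{-6\mu j}$. The failure probability is therefore at most
$$\sum_{j\ge1}\big(p|E|\,2^{-6\mu}\big)^j\le\sum_{j\ge1}\big(\mu d\,2^{-6\mu}\big)^j\le\sum_{j\ge1}2^{-4\mu j}\le2^{-\mu}.\qquad∎$$

### A.2 Proof of Lemma 2.5

Build a random flat $X_0\subseteq U$ as follows. Start from zero. While the codimension of $X_0$ in $U$ exceeds $\alpha$, add a row of $(E\cap U)\setminus X_0$, chosen with probability proportional to its weight. At codimension $i$, the available weight is at least $\lambda i$.

Fix a subspace $X\subseteq U$ that omits weight at most $\alpha\lambda$. At codimension $i$, the chosen row lies outside $X$ with probability at most $\alpha/i$. With $k:=\dim U$, we get
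$$\mathbf P\{X_0\subseteq X\}\ge\prod_{i=\alpha+1}^k\Big(1-\frac\alpha i\Big)\ge d^{-\alpha}.$$
The product equals $\binom k\alpha^{-1}$ if $k>\alpha$, and is empty otherwise.

The final $X_0$ has codimension at most $\alpha$. Every flat between $X_0$ and $U$ is obtained by adding at most $\alpha$ rows, so there are at most $(|E|+1)^\alpha$ of them. Likewise, at most $q^\alpha$ functionals on $U$ vanish on $X_0$. Each flat counted in part 1 contains $X_0$ with probability at least $d^{-\alpha}$, and so does the kernel of each functional counted in part 2. Taking expectations gives both bounds. ∎
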